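\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\dr}[1]{\langle #1\rangle}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Approximating Partition Functions of Dense Ferromagnets\\ with External Fields Takes $\eps^{-3+o(1)}$ Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The log partition function of a dense Ising model can be approximated from a number of its entries that does not grow with the model. Jain, Koehler and Mossel (2017) gave such an algorithm, used a pair of ferromagnets to show that $\Omega(1/\eps\Delta)$ probes are needed at accuracy $\eps$ and density $\Delta$, and asked for the correct number.

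We answer this question, up to a subpolynomial factor, for ferromagnets with external fields of arbitrary signs. When $\eps^{O(1)}\le\Delta\le1/10$, every adaptive algorithm needs $\eps^{-3+o(1)}\Delta^{-2}$ probes, and $\tilde O(\eps^{-3}\Delta^{-2})$ probes suffice at all temperatures. At constant density the algorithm can be made non-adaptive, whereas non-adaptive algorithms for Max-Cut are known to need $\Omega(\eps^{-4})$ probes.

The lower bound rests on a fixed sparse ferromagnet with $K$ spins whose ground state energy cannot be estimated, even coarsely, without reading $K^{1-o(1)}$ of its fields.
\end{abstract}

\section{Introduction}

How much of a graphical model must be read in order to approximate its partition function? For Ising models of density $\Delta$, Jain, Koehler and Mossel \cite{JKM} approximated $\log Z$ to within $\eps$ times the total weight of the model in time $2^{\tilde O(1/\eps^2\Delta)}$, with or without external fields. They also proved a lower bound of $\Omega(1/\eps\Delta)$ probes \cite[Theorem 2.12]{JKM} and left the true number open. In later work \cite{JKM2} they reduced the number of probes to a polynomial in $1/\eps$.

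The hard instances in \cite{JKM} are ferromagnetic, and ferromagnets are the class on which one would hope to improve the algorithm most. Whatever the fields, a ground state is a minimum cut \cite{PR}, so it solves a convex problem. Without fields, the ground state energy is just the sum of the interactions, which $O(1/\eps^2\Delta)$ probes estimate. To our knowledge, this cost of estimating a mean was the best lower bound available for ferromagnets. We show that the truth is larger by a factor of about $1/\eps\Delta$. Informally:

\begin{theorem}
For dense ferromagnetic Ising models with external fields, the number of probes necessary and sufficient to approximate $\log Z$ is $\eps^{-3\pm o(1)}\Delta^{-2}$.
\end{theorem}

Two comments on the scope of this statement are in order.
\begin{itemize}
\item As in \cite{JKM}, the guarantee is required uniformly over temperatures. Our hard instances have very low temperature and fields of both signs. We do not claim the lower bound at a fixed temperature or for nonnegative fields.
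\item The lower bound also applies to running time. The upper bound concerns probes only, since our algorithm uses an exhaustive search.
\end{itemize}

The closest earlier results are about Max-Cut, the zero temperature antiferromagnet. It was recently shown that $O(\eps^{-2})$ random vertices suffice to estimate its value \cite{He,BK,BW}. He \cite{He} obtained an $O(\eps^{-4})$ probe algorithm for all dense Boolean Max-2CSPs, which include minimum cut problems. He also proved that Max-Cut needs $\Omega(\eps^{-4})$ non-adaptive probes and $\Omega(\eps^{-3})$ adaptive ones. These lower bounds plant a slightly biased bisection in a random graph. They do not transfer to ferromagnets, for which splitting such a graph is far from optimal. Indeed, our upper bound shows that the quartic bound is false for ferromagnets.

Our lower bound owes its overall plan to work on sublinear algorithms for maximum matching. Behnezhad, Roghani and Rubinstein \cite{BRR}, and then the same authors with Azarmehr \cite{ABRR}, proved nearly quadratic lower bounds using nested instances. There, an algorithm learns about the next level essentially only by finding cycles, and it finds fewer of them at each level. We use this principle with a different construction and a self-contained analysis. The main new requirement is that our graph is known to the algorithm, and only one bit per vertex is hidden.

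\section{Overview of results}

\subsection{Notation and definitions}

\begin{defn}
An \emph{Ising model} on $n$ vertices consists of a real symmetric matrix $J$ with zero diagonal and a vector $h\in\mathbb R^n$ of \emph{fields}. Its \emph{partition function} is $Z=\sum_{x\in\{\pm1\}^n}\exp(x^TJx+h^Tx)$. The model is \emph{ferromagnetic} if all $J_{ij}\ge0$. The signs of the fields are unrestricted.
\end{defn}

We write $\|\vec J\|_p$ for the $\ell_p$ norm of the vector of entries of $J$. The following density condition is that of \cite{JKM}.

\begin{defn}
The model is \emph{$\Delta$-dense} if $\Delta\|\vec J\|_\infty\le\|\vec J\|_1/n^2$ and $\Delta\|h\|_\infty\le\|h\|_1/n$. An \emph{$\eps$-estimate} is a number within $\eps(n+\|\vec J\|_1+\|h\|_1)$ of $\log Z$.
\end{defn}

An algorithm is given $n,\eps,\Delta$ and may be randomized. A \emph{probe} returns one entry of $J$ or $h$. The algorithm is \emph{non-adaptive} if the positions probed do not depend on the answers.

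\subsection{Main result}

\begin{theorem}\label{thm-lower}
For every $D\ge1$ there are $C,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $\eps^D\le\Delta\le1/10$. For infinitely many $n$, every algorithm that returns an $\eps$-estimate with probability at least $2/3$ on each $\Delta$-dense ferromagnetic model with $n$ vertices makes, in the worst case, at least
\[
\frac{1}{\eps^3\Delta^2}\exp\Big(-C\sqrt{\log(1/\eps)}\,\big(\log\log(1/\eps)\big)^{3/2}\Big)
\]
probes.
\end{theorem}

\subsection{Tightness of the lower bound}

Neither exponent can be increased.

\begin{theorem}\label{thm-upper}
There is a universal constant $C$ such that the following holds for $\eps\le1/2$, $\Delta\le1$ and $n\ge C/\eps^2\Delta$. An $\eps$-estimate for a $\Delta$-dense ferromagnetic model can be found, with probability at least $2/3$, using $\eps^{-3}\Delta^{-2}\polylog(1/\eps\Delta)$ probes. It can also be found non-adaptively using $(\eps\Delta)^{-3}\polylog(1/\eps\Delta)$ probes.
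\end{theorem}

\subsection{Outline of the techniques}

At accuracy $\eps$, a $\Delta$-dense model has room for a blown-up copy of a sparse ferromagnet with $K\approx1/\eps\Delta$ spins. We supply the field at each of these spins through random edges to a reservoir of frozen spins, so that reading its sign costs about $\Delta K^2$ probes. The bound $\Delta K^3$ follows if nearly $K$ signs must be read.

To force this, we make the ground state evaluate a circuit (Section~\ref{sec-net}). Interactions are symmetric, so each layer of the circuit pulls on the previous one, and the weights must decay from layer to layer. The key observation is that an OR gate pulls on only one of its true inputs, however large its fan-in. Large fan-in is therefore cheap, and we use it to hide the value of the gate by secret sharing. The result is an encoding of $N$ bits in which $q$ reads reveal only about $q^2/N$ of them (Lemma~\ref{lem-enc}). Iterating the encoding $O(\log\log K)$ times hides one bit from $K^{1-o(1)}$ reads.

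For the upper bound we reduce to a minimum cut problem. As in \cite{AKK,GGR}, we guess the optimal side $S$ on a small sample, here of size only $\tilde O(1/\eps)$ at constant density. Ferromagnetism implies that the vertices of $S$ with local field below $\gamma$ span weight $O(\gamma)$, since otherwise removing them all would be profitable. This reduces the variance of the next estimate, and we recover $S$ in rounds, halving $\gamma$ each time. In the spirit of multilevel Monte Carlo \cite{Giles}, round $\gamma$ examines $\gamma^2/\eps^3$ vertices with $1/\gamma^2$ probes each (Section~\ref{sec-cut}).

\section{Preliminaries}

Let $H(p)=-p\log p-(1-p)\log(1-p)$. We use Augeri's bound on the mean-field approximation. Its first inequality is the Gibbs variational principle.

\begin{theorem}[{\cite[Corollary 2.9]{Aug}}]\label{thm-mf}
For every Ising model, $0\le\log Z-F^*\le O(\sqrt n\,\|\vec J\|_2)$, where
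\[
F^*=\max_{p\in[0,1]^n}\Big[\sum_{i,j}J_{ij}(2p_i-1)(2p_j-1)+\sum_ih_i(2p_i-1)+\sum_iH(p_i)\Big].
\]
\end{theorem}

We also use three standard tail bounds. If $X$ is a sum of independent variables in $[0,1/N]$ with mean $x$, then $|X-x|\le\sqrt{2xu/N}+u/N$ with probability at least $1-2e^{-u}$ (Bernstein). If $N=1$, then $\Pr[X\ge2x]\le e^{-x/3}$, and $\Pr[X\ge u]\le2^{-u}$ for $u\ge6x$ (Chernoff). A function of independent variables that changes by at most $c_i$ with the $i$th variable deviates from its mean by $u$ with probability at most $2\exp(-2u^2/\sum c_i^2)$ (McDiarmid).

The next lemma is a moment-matching form of the fact that OR can distinguish distributions with the same low-order marginals. Its use for secret sharing follows \cite{BIVW}.

\begin{lemma}\label{lem-moments}
Let $k\ge1$ and $\theta_0=1/(4(k+1)^2)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with mean $1/2$ and equal moments up to order $k+1$, such that $\nu_0(\{0\})\ge1/3$ and $\nu_1([\theta_0,1])=1$.
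\end{lemma}
\begin{proof}
Let $P$ be a polynomial of degree at most $k+1$, and let $I=[\theta_0,1-\theta_0]$. Markov's inequality for polynomials gives $\max_{[0,1]}|P'|\le2(k+1)^2\max_{[0,1]}|P|$. Hence $\max_{[0,1]}|P|\le2\max_I|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $I$, of total variation at most $2$, with $\int P\,d\mu=P(0)$ for all such $P$. Taking $P=1$ shows that $w:=\mu_+(I)=1+\mu_-(I)\le3/2$. The probability measures $(\delta_0+\mu_-)/w$ and $\mu_+/w$ have equal moments up to order $k+1$. Average each with its image under $\theta\mapsto1-\theta$.
\end{proof}

\section{Evaluating circuits using ferromagnets}\label{sec-net}

In this section variables take values in $\{0,1\}$, and $|\cdot|$ is the $\ell_1$ norm. For a string $x$, let $\dr x=(x,\mathbf1-x)$ list its bits and their negations.

\begin{defn}
A \emph{network} is a function
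\[
\Gamma(\xi)=c_0+\sum_vf_v\xi_v+\sum_{v\ne w}c_{vw}\,\xi_v(1-\xi_w),\qquad c_{vw}\ge0 .
\]
We call the term with coefficient $c_{vw}$ an \emph{arc} $v\to w$ of capacity $c_{vw}$. The \emph{size} of $\Gamma$ is its number of variables, and its \emph{degree} is $\max_v(|f_v|+\sum_w(c_{vw}+c_{wv}))$.
\end{defn}

\begin{defn}
Designate disjoint sets of variables as inputs and outputs. Let $\Gamma[\xi,\eta]$ be the minimum of $\Gamma$ when the inputs equal $\xi$ and the outputs equal $\eta$. We say that $\Gamma$ \emph{takes $x$ to $y$ with load $L\ge1$} if
\[
\Gamma[\xi,\eta]\ \ge\ \Gamma[x,y]+|\eta-y|-L|\xi-x|\qquad\text{for all }\xi,\eta .
\]
\end{defn}

Thus, if fields of strength $L$ hold the inputs at $x$, then the outputs stay at $y$ against fields of unit strength.

\begin{lemma}\label{lem-or}
Given a bipartite graph between inputs $i$ and outputs $v$, let
\[
\Gamma=\sum_v\Big(\eta_v+2\sum_{i\sim v}\xi_i(1-\eta_v)\Big),
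\]
and let $y_v=\bigvee_{i\sim v}x_i$. Suppose each $v$ with $y_v=1$ is assigned a \emph{witness} $i\sim v$ with $x_i=1$, and no input is used more than $\mu\ge1$ times. Then $\Gamma$ takes $x$ to $y$ with load $2\mu$. The same holds if the arcs are replaced by internally disjoint directed paths of arcs of capacity $2$.
\end{lemma}
\begin{proof}
At $(x,y)$ the summand for $v$ equals $y_v$. If $y_v=0$, the summand is always at least $\eta_v=|\eta_v-y_v|$. If $y_v=1$ with witness $i$, it is at least $\eta_v+2\xi_i(1-\eta_v)\ge1+|\eta_v-1|-2|\xi_i-1|$. Now sum over $v$. Finally, minimizing over the interior of a path from $i$ to $v$ gives $2\xi_i(1-\eta_v)$.
\end{proof}

\begin{lemma}\label{lem-ops}
The following constructions do not depend on the strings $x,x',y,z,e$.
\begin{enumerate}
\item[(a)] If $\Gamma_1$ takes $x$ to $y$ with load $L_1$ and $\Gamma_2$ takes $(y,x')$ to $z$ with load $L_2$, then $L_2\Gamma_1+\Gamma_2$, with the variables for $y$ identified, takes $(x,x')$ to $z$ with load $L_1L_2$.
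\item[(b)] If $\Gamma$ takes $x$ to $y$, then $\Gamma(\mathbf1-\cdot)$ is a network that takes $\mathbf1-x$ to $\mathbf1-y$ with the same load. In particular, ANDs of disjoint groups of inputs can be computed with load $2$.
\item[(c)] A network taking $\dr x$ to $y$ yields one taking $\dr x$ to $\dr y$, with at most twice the size, degree and load.
\item[(d)] Suppose some arcs of capacity $2$ are declared \emph{switchable}. For a string $e$ indexed by these arcs, let $\Gamma_e$ keep those whose bit is $1$. There is a single network, with four more variables and four more arcs per switch, that takes $(x,\dr e)$ to $y$ with load $L$ whenever $\Gamma_e$ takes $x$ to $y$ with load $L\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), add $L_2$ times the inequality for $\Gamma_1$ to that for $\Gamma_2$. The terms $L_2|\eta-y|$ cancel, and the value $L_2\Gamma_1[x,y]+\Gamma_2[(y,x'),z]$ is attained. For (b), complementing all variables reverses every arc and preserves distances. The claim about AND follows from Lemma~\ref{lem-or}. For (c), apply (b) to a copy of the network and exchange the two halves of its input. This copy takes $\dr x$ to $\mathbf1-y$. Add it to the original, sharing only the inputs.

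For (d), replace a switchable arc $v\to w$ by
\[
2\big[\xi_v(1-u')+u(1-u')+u(1-\xi_w)+u'(1-\bar\kappa)+\kappa(1-u)\big],
\]
where $u,u'$ are new internal variables and $\kappa,\bar\kappa$ are new inputs. If $(\kappa,\bar\kappa)=(0,1)$, the bracket vanishes at $(u,u')=(0,1)$. If $(\kappa,\bar\kappa)=(1,0)$, its values at $(u,u')=(0,0),(1,1),(0,1),(1,0)$ are
\[
1+\xi_v,\qquad 2-\xi_w,\qquad 2,\qquad 2+\xi_v-\xi_w,
\]
with minimum $1+\xi_v(1-\xi_w)$. So when the new inputs equal $\dr e$, minimizing over the new internal variables gives $\Gamma_e+2|e|$. Changing one new input changes the network by at most $2\le L$.
\end{proof}

\section{Hiding a bit using sparse random circuits}\label{sec-hide}

All algorithms in this section read bits adaptively and have unlimited computing power.

\begin{lemma}\label{lem-enc}
Let $N=2^b$ be large. For some $s=2^{O(\sqrt{b\log b})}$ there are a randomized map $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^{N'}$, where $N'\in[N,sN]$ is a power of two, and a fixed network of size at most $sN$ and degree at most $s$, with the following properties.
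\begin{enumerate}
\item[(a)] For every $y$, with probability at least $1-1/N$ the network takes $\dr{\mathrm{Enc}(y)}$ to $\dr y$ with load $s$.
\item[(b)] For every algorithm reading at most $q$ bits of $\mathrm{Enc}(y)$, there is an algorithm reading at most $sq^2/N$ bits of $y$ such that, for every $y$, their outputs are within total variation distance $1/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=2^{\lceil\sqrt{b\log b}\rceil}$ and take $\theta_0,\nu_0,\nu_1$ from Lemma~\ref{lem-moments}. Put $m=10b$ and $d=10b/\theta_0$. Let $g=O(\sqrt{b/\log b})$ be the least integer with $k^g\ge4N$.

\medskip\noindent\emph{The circuit.} Let $y^{(g)}=y$, and let $y^{(0)},\dots,y^{(g-1)}$ be independent uniform strings of length $N$. Layer $\ell\in[g]$ has \emph{keys} $i\in[N]$ and \emph{gates} $v=(a,j)\in[m]\times[N]$. Independently for each gate of each layer, draw $\theta_v\sim\nu_{y^{(\ell)}_j}$, and then draw independent bits $z_{vi}\sim\mathrm{Bernoulli}(\theta_v)$ for $i\in[N]$. The \emph{label} of the pair $(v,i)$ is
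\[
\lambda_{vi}=z_{vi}\oplus y^{(\ell-1)}_i .
\]
Independently of all this, make each pair an \emph{edge} with probability $d/N$. We intend that
\begin{equation}\label{eq-dec}
y^{(\ell)}_j=\bigwedge_{v\in[m]\times\{j\}}\ \bigvee_{i:\,(v,i)\text{ is an edge}}\big(y^{(\ell-1)}_i\oplus\lambda_{vi}\big).
\end{equation}

\medskip\noindent\emph{The encoding.} We route the random edges through a fixed butterfly, as in \cite{Val}, using one butterfly for each $(\ell,a)$. Identify $[N]$ with $\{0,1\}^b$. The \emph{hubs} are the pairs $(p,w)$ with $0\le p\le b$ and $w\in\{0,1\}^b$. The route from key $i$ to gate $(a,j)$ visits the hubs $(p,\,j_1\cdots j_pi_{p+1}\cdots i_b)$ for $p=0,\dots,b$. Each hub lies on exactly $N$ routes and has at most two successors and two predecessors.

A hub has $2d$ variables, called \emph{slots}. The edges routed through it receive distinct slots in lexicographic order, until the slots run out. There are switchable arcs from both literals of key $i$ to every slot of $(0,i)$, from every slot of a hub to every slot of its successors, and from every slot of $(b,j)$ to gate $(a,j)$. An edge $(v,i)$ switches on the arcs of the path that starts at the literal $y^{(\ell-1)}_i\oplus\lambda_{vi}$, passes through its slots, and ends at $v$. If one of its slots is missing, the arcs at that slot are omitted. All other switches are off.

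The string $\mathrm{Enc}(y)$ consists of $y^{(0)}$ and the $O(gmbd^2N)$ switch settings, padded with zeros. Each setting is determined by the edges routed through at most two hubs, and their labels.

\medskip\noindent\emph{Proof of (a).} Let every gate that has an edge with $z_{vi}=1$ choose a uniformly random such edge as its witness. Given the strings $y^{(\ell)}$, these choices are independent, and a gate chooses any given key with probability at most $1/N$. Consider the following bad events.
\begin{itemize}
\item A given hub carries more than $2d$ edges. This has probability at most $e^{-d/3}$.
\item A given gate with $y^{(\ell)}_j=1$ has no witness. This has probability at most $e^{-\theta_0d}$.
\item A given bit $y^{(\ell)}_j=0$ has no gate with $\theta_v=0$. This has probability at most $(2/3)^m$.
\item A given key is chosen more than $6m$ times. This has probability at most $2^{-6m}$.
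\end{itemize}
There are at most $N^2$ such events, each of probability at most $N^{-5}$. Suppose none occurs. Then \eqref{eq-dec} holds, and the edges are realized by internally disjoint paths. By Lemmas~\ref{lem-or} and~\ref{lem-ops}(d), a fixed network computes the ORs of layer $\ell$ with load $12m$ from the literals of $y^{(\ell-1)}$ and of the switch settings. By Lemma~\ref{lem-ops}(a)--(c), we obtain $\dr{y^{(\ell)}}$ with load $48m$, size $O(mbd^2N)$ and degree $O(md)$. Composing the layers gives load $(48m)^g$ and degree $O(md(48m)^g)$. Both $d$ and $(48m)^g$ are $2^{O(\sqrt{b\log b})}$, which proves (a).

\medskip\noindent\emph{Proof of (b).} Assume $q\ge1$. A \emph{pair query} reveals whether a pair is an edge and, if so, its label. We may replace the algorithm by one that reads at most $q$ bits of $y^{(0)}$ and makes at most $2Nq$ distinct pair queries. Let $C_0$ be the set of positions read in $y^{(0)}$. Let $G_\ell$ be the bipartite graph of edges found in layer $\ell$, and let $r_\ell$ be its cycle rank, that is, edges minus vertices plus components. Put $r=\sum_\ell r_\ell$.

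\emph{Step 1: few cycles are found.} Each pair query finds an edge with probability $d/N$, independently of the past. So at most $4dq$ edges are found, except with probability $e^{-2d/3}$. A query can increase $r$ only if both its ends already lie on edges that have been found. While at most $4dq$ edges have been found, there are at most $(4dq)^2$ such queries in total. By the Chernoff bound, with probability at least $1-1/N$,
\begin{equation}\label{eq-rank}
r\le96d^3q^2/N+2b .
\end{equation}

\emph{Step 2: few bits matter.} For this step, regard $C_0$ and the graphs $G_\ell$ as fixed sets of positions and pairs. Let $\mathcal D_\ell$ consist of $y^{(0)}|_{C_0}$ and the labels on $G_1,\dots,G_\ell$. We claim that the law of $\mathcal D_\ell$ given $y^{(\ell)}$ depends only on $y^{(\ell)}|_{C_\ell}$, for a set $C_\ell$ with
\begin{equation}\label{eq-shrink}
k|C_\ell|\le|C_{\ell-1}|+2r_\ell .
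\end{equation}
The first assertion is trivial for $\ell=0$. Assume it for $\ell-1$ and fix $y^{(\ell)}$. The bits of $y^{(\ell-1)}$ outside $C_{\ell-1}$ are then uniform and independent of $\mathcal D_{\ell-1}$, of the other bits, and of the $z_{vi}$ in layer $\ell$. So if a key outside $C_{\ell-1}$ lies on exactly one edge of $G_\ell$, the label of that edge is uniform and independent of the rest of $\mathcal D_\ell$. The same holds if a gate lies on exactly one edge, because $\nu_0$ and $\nu_1$ have mean $1/2$. Delete such edges repeatedly, and discard isolated vertices.

In the remaining graph, every vertex of degree one is a key in $C_{\ell-1}$. The sum of $\deg-2$ over all vertices is twice the number of edges minus twice the number of vertices, so it is at most $2r_\ell$. Hence at most $(|C_{\ell-1}|+2r_\ell)/k$ gates have degree at least $k+2$. Let $C_\ell$ be the set of indices $j$ of these gates. Every other gate retains at most $k+1$ of its bits $z_{vi}$, and their joint law is the same under $\nu_0$ and $\nu_1$. Gates are independent, so the claim follows.

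When \eqref{eq-rank} holds, iterating \eqref{eq-shrink} gives
\[
|C_g|\le N/k^g+2r/k\le1/2+d^3q^2/N .
\]
Since $|C_g|$ is an integer, $|C_g|\le2d^3q^2/N\le sq^2/N$.

\emph{Step 3: simulation.} The simulator decides by itself which queried pairs are edges. When a new label or bit of $y^{(0)}$ is needed, it updates $C_0,G_1,\dots,G_g$. It reads exactly those coordinates of $y$ on which the law of $\mathcal D_g$ now depends, and samples the new symbol from this law conditioned on the earlier symbols. This is the correct conditional law, because the positions are determined by earlier answers and by randomness independent of $y^{(0)}$ and the labels. Earlier laws are marginals of later ones, so the set of relevant coordinates only grows, and at the end it is contained in $C_g$. Aborting rather than exceeding $sq^2/N$ reads therefore changes the output with probability at most $1/N$.
\end{proof}

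\begin{proposition}\label{prop-hide}
Let $M$ be a large power of two and let $L=\lceil\exp(C\sqrt{\log M}(\log\log M)^{3/2})\rceil$, where $C$ is a sufficiently large constant. There are distributions $\mathcal X_0,\mathcal X_1$ on strings of a common length, and a network of size at most $LM$ and degree at most $L$, such that as $M\to\infty$:
\begin{enumerate}
\item[(a)] for $x\sim\mathcal X_\sigma$, with probability $1-o(1)$ the network takes $\dr x$ to $\dr{\sigma^M}$ with load $L$, where $\sigma^M$ is the bit $\sigma$ repeated $M$ times;
\item[(b)] an algorithm reading at most $M/L$ bits distinguishes $\mathcal X_0$ from $\mathcal X_1$ with advantage $o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $s$ be valid in Lemma~\ref{lem-enc} for all lengths in $[M,M^2]$. Obtain $\mathcal X_\sigma$ by encoding $\sigma^M$ repeatedly, $R=\lceil\log_2\log_2M\rceil+1$ times. All lengths lie in $[M,s^RM]\subseteq[M,M^2]$. Composing the networks gives (a), since $L\ge s^{2R}$ for large $C$. For (b), start with $q\le M/2s$ reads and apply Lemma~\ref{lem-enc}(b) $R$ times. Each application replaces $sq/M$ by at most its square. At the end $sq/M\le2^{-2^R}\le M^{-2}$, so the last simulator reads nothing. The total simulation error is at most $R/M$.
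\end{proof}

\section{Estimating minimum cuts using nested samples}\label{sec-cut}

We now prepare the upper bound. The notation is independent of the previous two sections.

\begin{defn}
A \emph{cut instance} is a finite set $V$, a symmetric matrix $W\in[0,1]^{V\times V}$ with zero diagonal, and a vector $a\in\mathbb R^V$. Write $\int_Af=|V|^{-1}\sum_{j\in A}f_j$, and let $W(j,A)=\int_AW_{j,\cdot}$ and $W(A,B)=\int_AW(\cdot,B)$. Put $d_j=W(j,V)$ and $b=a-d/2$, and define
\[
\cE(S)=\int_Sa-\tfrac12W(S,V\setminus S)=\int_Sb+\tfrac12W(S,S),\qquad\OPT=\max_{S\subseteq V}\cE(S).
\]
The \emph{minimum cut value} is $\MC=\int_Va_+-\OPT$.
\end{defn}

We need the max-flow min-cut theorem in the following form.

\begin{lemma}\label{lem-dual}
For $\phi\in[0,1]^{V\times V}$ with $\phi_{ij}+\phi_{ji}=1$, put $u_j=b_j+\int_VW_{j,\cdot}\phi_{j,\cdot}$. Then $\OPT=\min_\phi\int_Vu_+$.
\end{lemma}
\begin{proof}
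For $x\in[0,1]^V$,
\[
\min_\phi\int_Vux=\int_Vbx+\frac1{2|V|^2}\sum_{i,j}W_{ij}\min(x_i,x_j)=\int_0^1\cE(\{x>\tau\})\,d\tau .
\]
The maximum over $x$ is $\OPT$. Exchange the maximum and minimum by the minimax theorem.
\end{proof}

\begin{proposition}\label{prop-cut}
Let $0<\delta\le\rho/2\le1/2$. Suppose that $a$ is known and that $d_j,|a_j|\le\rho$ for all $j$. A non-adaptive algorithm estimates $\OPT$ to within $O(\delta)$ with probability at least $0.98$, using $\rho\delta^{-3}\polylog(|V|/\delta)$ probes of $W$ in expectation.
\end{proposition}

The algorithm generates a list of candidate solutions and returns the largest of their scores. Let $T=\lceil\log_2(\rho/\delta)\rceil$, let $C$ be a large constant, and set
\begin{gather*}
\gamma_t=2^{-t}\rho,\qquad\kappa=\frac{\gamma_T}{100T^2},\qquad\alpha_t=\frac\kappa{\gamma_t},\qquad\Lambda=CT^2\log\frac{|V|}\kappa,\\
n_t=\lceil\Lambda\gamma_t^2/\kappa^3\rceil,\qquad q_t=\lceil\Lambda\rho/\gamma_t^2\rceil,\qquad m=\lceil\Lambda/\kappa\rceil .
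\end{gather*}
Let $X$ be a sum of independent variables in $[0,1/N]$ with mean $x\le\rho$, and let $\alpha\in[0,1]$. If $N\ge q_t$ or $\alpha\gamma_tN\ge\Lambda$, Bernstein's inequality gives
\begin{equation}\label{eq-conc}
|X-x|\le\frac\alpha2x+\frac{\gamma_t}{T+1}\qquad\text{except with probability }(\kappa/|V|)^{10}.
\end{equation}
For the second case, use $\sqrt{2xu/N}\le\alpha x/2+u/(\alpha N)$. Writing $s\wedge t=\min(s,t)$, we have $\alpha_{s\wedge t}\gamma_tn_s\ge\Lambda$ and $\alpha_t\gamma_tm\ge\Lambda$. So \eqref{eq-conc} applies with $\alpha=\alpha_{s\wedge t}$ if $N\ge\min(n_s,q_t)$, with $\alpha=\alpha_t$ if $N\ge\min(m,q_t)$, and with $\alpha=0$ if $N\ge q_t$.

\subsection{Generating the candidates}

For $t\in[T]$, draw independent sequences $P_t,F_t,Q_t$ of independent uniform vertices, of lengths $n_t,m,q_t$. A \emph{guess} labels every term of $F_1,\dots,F_T$ with $0$ or $1$. For a sequence $P$ with labels $f$, let $\av_t(j;P,f)$ be the average of $W_{ji}f_i$ over the first $\min(|P|,q_t)$ terms $i$ of $P$. Each guess defines disjoint sets $D_1,\dots,D_T$, with unions $Y_t=D_1\cup\dots\cup D_t$, by
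\begin{align*}
\ell_t(j)&=a_j-\tfrac12\av_t(j;Q_t,\mathbf1)+\sum_{s<t}(1-\alpha_s)\av_t(j;P_s,\mathbf1_{D_s})+(1-\alpha_t)\av_t(j;F_t,\text{guess}),\\
D_t&=\{j\notin Y_{t-1}:\ \ell_t(j)>\gamma_t\}.
\end{align*}
Once we know which terms of $P_s$ lie in $D_s$ for $s<t$, deciding whether $j\in D_t$ takes $O(Tq_t)$ probes in row $j$. Their positions do not depend on the guess.

Fix an optimal set $S$ and put
\[
g_j=b_j+W(j,S),\qquad R_t=S\setminus Y_t,\qquad r_t(j)=\sum_{s=1}^t\alpha_sW(j,R_{s-1}).
\]
The \emph{correct guess} labels $F_t$ by $\mathbf1_{R_{t-1}}$. This is a valid recursive definition, since $Y_{t-1}$ does not depend on $F_t$.

\begin{lemma}\label{lem-cand}
With probability at least $0.99$, the correct guess satisfies the following for $0\le t\le T$.
\begin{enumerate}
\item[(a)] $Y_t\subseteq S$, and $g_j\le2\gamma_t+2r_t(j)$ for all $j\in R_t$.
\item[(b)] $\int_{R_t}r_t\le16T\kappa$, $\ W(R_t,R_t)\le8\gamma_t$, and $\cE(Y_t)\ge\OPT-4\gamma_t$.
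\end{enumerate}
\end{lemma}
\begin{proof}
Under the correct guess, $D_s$ is independent of $P_s$ and $R_{t-1}$ is independent of $F_t$. By a union bound, we may assume that \eqref{eq-conc} holds for every average in every $\ell_t(j)$.

Part (a) holds for $t=0$ because $g_j\le a_j+d_j/2\le2\rho$. Assume it up to $t-1$. Then $D_1,\dots,D_{t-1},R_{t-1}$ partition $S$, and $D_s\subseteq R_{s-1}$ for $s<t$. So \eqref{eq-conc} gives
\[
g_j-\gamma_t-2r_t(j)\le\ell_t(j)\le g_j+\gamma_t .
\]
If $j\in D_t$, then $g_j>0$. Hence $j\in S$, since otherwise adding $j$ would increase $\cE(S)$. If $j\in R_t$, then $\ell_t(j)\le\gamma_t$, which gives the bound on $g_j$.

We prove (b) by induction as well. The sets $R_s$ decrease, so
\[
\int_{R_t}r_t\le\sum_{s=1}^t\alpha_sW(R_{s-1},R_{s-1})\le16T\kappa\le\gamma_t .
\]
By (a), $\int_{R_t}g\le4\gamma_t$. The other two claims now follow from
\[
0\le\cE(S)-\cE(Y_t)=\int_{R_t}g-\tfrac12W(R_t,R_t).\qedhere
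\]
\end{proof}

\subsection{Scoring the candidates}

There are $2^{Tm}$ guesses, so the score must be very unlikely to exceed $\OPT$ by much, even for a bad guess. We achieve this by limiting the influence of each sampled vertex.

Condition on the samples above. Take disjoint index sets $I_t$ of sizes $n_t$, and write $t(p)=t$ for $p\in I_t$. For each $p\in I_t$, draw a fresh uniform vertex $v_p$, and form the unbiased estimate $\hat b_p$ of $b_{v_p}$ from $q_t$ fresh uniform entries of its row. Select each unordered pair of distinct indices $p\in I_t$, $p'\in I_s$ independently with probability $\pi_{st}=\min(1,\max(q_t/n_s,q_s/n_t))$. Put
\[
\omega_{pp'}=(1-\alpha_{s\wedge t})\,\frac{W_{v_pv_{p'}}}{\pi_{st}n_sn_t}
\]
for selected pairs, and $\omega_{pp'}=0$ otherwise. These choices are shared by all guesses. For a set $B$ of indices, define
\[
\hat\cE(B)=\sum_{p\in B}\frac{\hat b_p}{n_{t(p)}}+\sum_{\{p,p'\}\subseteq B}\omega_{pp'},\qquad c(B)=\sum_{p\in B}c_p,\qquad c_p=\frac{5\gamma_{t(p)}}{n_{t(p)}} .
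\]
Given a guess, let $A=\{p:v_p\in D_{t(p)}\}$. The \emph{score} of the guess is
\[
\Sigma=\max_{B\subseteq A}\ \min_{B'\subseteq B}\ \big[\hat\cE(B')+c(B\setminus B')-c(A\setminus B)\big].
\]

\begin{lemma}\label{lem-score}
\begin{enumerate}
\item[(a)] With probability at least $0.99$, every guess has $|\Sigma-\E\Sigma|\le\delta$.
\item[(b)] Every guess has $\E\Sigma\le\OPT+O(\delta)$.
\item[(c)] If the conclusions of Lemma~\ref{lem-cand} hold, the correct guess has $\E\Sigma\ge\OPT-O(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Sigma^-$ be the score after deleting an index $p$ from $A$. The maximum over sets $B\not\ni p$ is exactly $\Sigma^--c_p$. For $B\ni p$, restricting to $B'\not\ni p$ bounds the inner minimum by $\Sigma^-+c_p$. Thus $|\Sigma-\Sigma^-|\le c_p$. Order the indices, and group together $v_p$, the samples for $\hat b_p$, and the selections of pairs $\{p,p'\}$ with $p'<p$. The groups are independent, and changing the group of $p$ changes $\Sigma$ by at most $2c_p$. We have $\sum_p(2c_p)^2\le100T\kappa^3/\Lambda$ and $\delta\ge100T^2\kappa$. McDiarmid's inequality bounds the failure probability for one guess by $2\exp(-200T^3\Lambda/\kappa)\le0.01\cdot2^{-Tm}$.

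(b) Let $\phi$ and $u$ be optimal in Lemma~\ref{lem-dual}, and put
\[
U_p=\hat b_p+n_{t(p)}\sum_{p'\in A\setminus\{p\}}\omega_{pp'}\phi_{v_pv_{p'}} .
\]
Since $\omega\ge0$ and $\phi_{ij}+\phi_{ji}=1$, we have $\hat\cE(B)\le\sum_{p\in B}U_p/n_{t(p)}$ for $B\subseteq A$. Taking $B'=B$ gives
\begin{equation}\label{eq-sound}
\Sigma\le\sum_{p\in A}\frac{\max(U_p,-5\gamma_{t(p)})}{n_{t(p)}} .
\end{equation}
Fix $p\in I_t$ and condition on $v_p=j$. Then $U_p=\hat b_p+\sum_s(1-\alpha_{s\wedge t})X_s$, where $X_s$ is a sum of independent variables in $[0,1/(\pi_{st}n_s)]$ with mean $x_s\le\int_{D_s}W_{j,\cdot}\phi_{j,\cdot}$. Let $\bar U$ be the conditional mean of $U_p$, and let $k=\sum_s\alpha_{s\wedge t}x_s$. Since $\pi_{st}n_s\ge\min(n_s,q_t)$, \eqref{eq-conc} gives
\begin{equation}\label{eq-U}
\bar U\le u_j-k,\qquad|U_p-\bar U|\le\gamma_t+k/2,
\end{equation}
outside an event of probability $(T+1)(\kappa/|V|)^{10}$. That event contributes $O(\kappa)$ to the expectations below, because $|U_p|=O(T\Lambda/\kappa^3)$ always.

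Assume \eqref{eq-U}. If $k\ge2\gamma_t$, then $U_p\le u_j$. If $k<2\gamma_t$ and $\bar U\le-2\gamma_t$, then $U_p\le0$. In the remaining case $U_p\ge-4\gamma_t$, so the maximum in \eqref{eq-sound} equals $U_p$, whose mean is at most $u_j$. In each case
\[
\E[\max(U_p,-5\gamma_t)\mid v_p=j]\le(u_j)_++O(\kappa).
\]
The sets $D_t$ are disjoint, so $\E\Sigma\le\int_Vu_++O(\kappa)=\OPT+O(\kappa)$.

(c) Define $G_p$ like $U_p$, with $1$ in place of $\phi$. Since $\omega\ge0$, we have $\hat\cE(A)-\hat\cE(B')\le\sum_{p\in A\setminus B'}G_p/n_{t(p)}$. Taking $B=A$ gives
\begin{equation}\label{eq-complete}
\Sigma\ge\hat\cE(A)-\sum_{p\in A}\frac{(G_p-5\gamma_{t(p)})_+}{n_{t(p)}} .
\end{equation}
Let $p\in I_t$ and $v_p=j\in D_t\subseteq R_{t-1}$. The argument for \eqref{eq-U}, followed by Lemma~\ref{lem-cand}(a), shows that outside an equally negligible event
\[
G_p\le b_j+W(j,Y_T)+\gamma_t\le g_j+\gamma_t\le5\gamma_t+2r_{t-1}(j).
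\]
So the sum in \eqref{eq-complete} has expectation at most $2\sum_t\int_{R_{t-1}}r_{t-1}+O(\kappa)=O(T^2\kappa)=O(\delta)$. Finally,
\[
\E\hat\cE(A)=\int_{Y_T}b+\sum_{s<t}(1-\alpha_s)W(D_s,D_t)+\tfrac12\sum_s(1-\alpha_s)(1-1/n_s)W(D_s,D_s).
\]
As $1/n_s\le\alpha_s$, this is at least $\cE(Y_T)-2\sum_s\alpha_sW(R_{s-1},R_{s-1})$. By Lemma~\ref{lem-cand}(b), that is at least $\OPT-O(\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-cut}]
By Lemmas~\ref{lem-cand} and~\ref{lem-score}, the largest score is $\OPT\pm O(\delta)$ with probability at least $0.98$. We test membership in $D_t$ only for the terms of $P_t$ and for the $v_p$ with $p\in I_t$. The expected number of selected pairs between $I_s$ and $I_t$ is at most $n_sq_s+n_tq_t$. So the expected number of probes is $O(T\sum_tn_tq_t)=O(T^2\Lambda^2\rho/\kappa^3)$. No position depends on an answer.
\end{proof}

\subsection{Sampling the vertices}

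The dependence on $|V|$ is removed by restricting primal and dual solutions to a sample, an idea from \cite{AFKK}.

\begin{lemma}\label{lem-sample}
Suppose $W(V,V)\le\Delta\le1$. Let $\MC'$ be the minimum cut value of the instance induced on $N$ independent uniform vertices $v_1,\dots,v_N$. Then $\E|\MC'-\MC|=O(\sqrt{\Delta/N})$.
\end{lemma}
\begin{proof}
We have $\int_Vd^2\le\Delta$ and $|V|^{-2}\sum W_{ij}^2\le\Delta$. Consider a function of one vertex bounded in absolute value by $d$, or a function of two vertices bounded by $W$. Its average over the sample has variance $O(\Delta/N)$ and bias $O(\Delta/N)$.

Let $S$ be optimal, so that $\MC=\int_V(a_+-a\mathbf1_S)+\frac12W(S,V\setminus S)$. A vertex with $|a_j|>d_j/2$ belongs to $S$ exactly when $a_j>0$. Hence $0\le a_+-a\mathbf1_S\le d/2$. The sampled version of this expression is an upper bound on $\MC'$, which gives one direction.

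Let $\phi,u$ be optimal in Lemma~\ref{lem-dual}, so that $\MC=\int_V(a_+-u_+)$. Since $u_j=a_j+\int_VW_{j,\cdot}(\phi_{j,\cdot}-\frac12)$, we have $|a_+-u_+|\le d/2$. Restricting $\phi$ to the sample gives values $u'_p$ with $\E|u'_p-u_{v_p}|=O(\sqrt{\Delta/N})$, and $\MC'\ge N^{-1}\sum_p((a_{v_p})_+-(u'_p)_+)$. This gives the other direction.
\end{proof}

\section{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $\sigma$ be a uniform bit and draw $x\sim\mathcal X_\sigma$ from Proposition~\ref{prop-hide}, with $M$ to be chosen. Let $t\in[4\log_2M,8\log_2M]$ be a power of two. Split each bit of $x$ into $t$ \emph{shares}, uniformly random subject to having that bit as their XOR. This is the usual protection against noisy leakage \cite{CJRR}. Let $w$ be the string of all shares.

Since $w_1\oplus w_2=(w_1\vee w_2)\wedge(\bar w_1\vee\bar w_2)$, Lemmas~\ref{lem-or} and~\ref{lem-ops} compute one layer of XORs with load $8$. So $\log_2t$ layers take $\dr w$ to $\dr x$ with load $t^3$. Enlarge the constant in $L$ and add unused variables. We obtain a network $\Gamma$ of size exactly $K=LM$ and degree at most $L$ that takes $\dr w$ to $\dr{\sigma^M}$ with load $L$, with probability $1-o(1)$.

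Choose $M$ to be the largest power of two with $100L^3M\le1/\eps\Delta$. For small $\eps$ we have $M\ge1/(L^4\eps\Delta)$. Since $\Delta\ge\eps^D$,
\[
\log L=O_D\big(\sqrt{\log(1/\eps)}\,(\log\log(1/\eps))^{3/2}\big).
\]
Put $p=4\Delta\le2/5$. Then $Kp\ge4/(L^3\eps)\ge1$.

\medskip\noindent\emph{Two energies that determine $\sigma$.} Let $\xi$ and $\eta$ be the inputs and outputs of $\Gamma$. For $\tau\in\{0,1\}$ put
\[
\Psi_\tau=\Gamma+L|\xi-\dr w|+\tau|\eta-\dr{0^M}| .
\]
When $\Gamma$ takes $\dr w$ to $\dr{\sigma^M}$, the triangle inequality gives $\min\Psi_\tau=\Gamma[\dr w,\dr{\sigma^M}]+2M\tau\sigma$. Thus
\begin{equation}\label{eq-gap}
\min\Psi_1-\min\Psi_0=2M\sigma .
\end{equation}
Write each variable as $(1+\zeta_v)/2$ with $\zeta_v\in\{\pm1\}$. Then
\[
-\Psi_\tau/L=c_\tau+\zeta^TA\zeta+\sum_v(f^\tau_v+\chi_v/2)\zeta_v .
\]
Here $\chi_v=2\dr w_v-1$ for inputs and $\chi_v=0$ otherwise, so $\sum_v\chi_v=0$. The matrix $A$ is symmetric and nonnegative, with zero diagonal and row sums at most $1$, and $|f_v^\tau|\le1$. None of $c_\tau,A,f^\tau$ depends on $w$.

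\medskip\noindent\emph{The dense models.} Replace each variable by a block of $B$ spins and add a reservoir of $KB$ spins, so that $n=2KB$. We let $B\to\infty$ with everything else fixed. The interaction between a spin of block $v$ and a spin of block $v'$ is $A_{vv'}$. The interactions between block $v$ and the reservoir are independent $\mathrm{Bernoulli}(p+\chi_v/4K)$ variables. There are none inside the reservoir. In model $\tau$, the field is $Bf_v^\tau-2KBp$ on block $v$ and $4KBp$ on the reservoir. Both models are ferromagnetic and have the same $J$.

With probability tending to $1$, all row and column sums of the random part of $J$ are within $o(B)$ of their means. Assume this. Then $\|\vec J\|_\infty\le1$ and $\frac12pn^2-o(n^2)\le\|\vec J\|_1\le\frac34pn^2+o(n^2)$. Also $\|h\|_\infty=2pn$, and this value is attained on half the vertices. So both models are $\Delta$-dense, and
\[
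n+\|\vec J\|_1+\|h\|_1\le3pn^2=48\Delta K^2B^2 .
\]

The field on a reservoir spin exceeds twice its row sum, which is at most $\frac52KBp+o(B)$. Hence the reservoir is all $+1$ in every configuration maximizing the exponent. For such a configuration, with block averages $\zeta\in[-1,1]^K$, the exponent equals
\[
4K^2B^2p+B^2\Big(\zeta^TA\zeta+\sum_v(f_v^\tau+\chi_v/2)\zeta_v\Big)+o(B^2).
\]
The main term is multilinear in $\zeta$, so it is maximized on $\{\pm1\}^K$. Moreover, $\log Z$ is within $n\log2=o(B^2)$ of the largest exponent. By \eqref{eq-gap},
\[
\log Z_0-\log Z_1=B^2(c_1-c_0)+2\sigma MB^2/L+o(B^2).
\]
Two $\eps$-estimates have total error at most $96\eps\Delta K^2B^2\le0.96MB^2/L$, so they determine $\sigma$. Suppose an algorithm as in the theorem uses $Q$ probes. Taking medians of a constant number of runs on each model, we recover $\sigma$ with probability at least $0.9$ from $O(Q)$ probes.

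\medskip\noindent\emph{The cost of a bit.} Only the random entries of $J$ carry information. We may assume that new probes between block $v$ and the reservoir are answered by the successive terms of an independent $\mathrm{Bernoulli}(p+\chi_v/4K)$ stream. Each share controls two streams, one for each literal. The parameters $p\pm1/4K$ lie in $[3p/4,1/2]$, so the Kullback--Leibler divergence between them, in either order, is at most $1/pK^2$. Let $Q_0=\lfloor pK^2/4\rfloor\ge\Delta M^2$. Let $\mu_0,\mu_1$ be the joint laws of the first $Q_0$ terms of the two streams when the share is $0$ or $1$. By Pinsker's inequality, $\|\mu_0-\mu_1\|_1\le1$.

Now consider the first $Q_0$ terms of all $2t$ streams belonging to a bit $x_i$. The difference between their laws given $x_i=0$ and given $x_i=1$ is $2^{1-t}(\mu_0-\mu_1)^{\otimes t}$. So these laws are within total variation distance $2^{-t}\le M^{-4}$.

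We can therefore simulate the probes while reading few bits of $x$. For every $i$, generate these initial terms as if $x_i=0$. If one of its streams runs out, read $x_i$ and continue from the conditional law given $x_i$ and the initial terms. The total error is at most $KM^{-4}=o(1)$, and $O(Q/Q_0)$ bits are read. By Proposition~\ref{prop-hide}(b),
\[
Q=\Omega(Q_0M/L)=\Omega(\Delta M^3/L)=\Omega(L^{-13}\eps^{-3}\Delta^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
It suffices to find an $O(\eps)$-estimate. By density and Chebyshev's inequality, $O(1/\eps^2\Delta)$ uniform probes estimate $\|\vec J\|_1$ to within a factor $1\pm\eps$ with probability $0.99$. In particular, we obtain a number $\beta$ with $\|\vec J\|_1\le\beta\Delta\le3\|\vec J\|_1$. Suppose first that $J\ne0$.

\medskip\noindent\emph{Reduction to a cut instance.} Density gives $\sqrt n\|\vec J\|_2\le\|\vec J\|_1/\sqrt{\Delta n}\le\eps\|\vec J\|_1$. By Theorem~\ref{thm-mf}, we may estimate
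\[
F^*=\|\vec J\|_1+\max_{p\in[0,1]^n}\Big[\sum_i\big(h_i(2p_i-1)+H(p_i)\big)-4\sum_{i,j}J_{ij}p_i(1-p_j)\Big]
\]
instead of $\log Z$. Choose an integer $R\ge2$ with $H(1/R)\le\eps$. Restricting each $p_i$ to multiples of $1/R$ loses at most $\eps n$. Indeed, independent unbiased rounding preserves the expectation of the multilinear terms and changes each entropy by at most $H(1/R)$.

We now use the standard layering construction (cf.\ \cite{Ish}). Let $V=[n]\times[R]$ and
\[
W_{(i,r),(j,r')}=\frac{n^2J_{ij}}\beta,\qquad a_{(i,r)}=\frac n{8\beta}\Big(2h_i+RH\big(\tfrac rR\big)-RH\big(\tfrac{r-1}R\big)\Big).
\]
This is a cut instance with $W(V,V)\le\Delta$. Suppose $S$ contains a fraction $p_i$ of $\{i\}\times[R]$ for each $i$. Then $\beta W(S,V\setminus S)=\sum J_{ij}p_i(1-p_j)$. By concavity of $H$, we have $8\beta\int_Sa\le\sum_i(2h_ip_i+H(p_i))$, with equality when $S$ consists of initial segments. Therefore
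\begin{equation}\label{eq-red}
F^*=\|\vec J\|_1+\sum_i\psi(h_i)-8\beta\,\MC\pm\eps n,
\end{equation}
where $\psi(z)\in[0,|z|+1]$ is the maximum of $z(2p-1)+H(p)$ over multiples $p\in[0,1]$ of $1/R$. By density, $O(1/\eps^2\Delta)$ probes estimate $\sum_i\psi(h_i)$ to within $\eps(n+\|h\|_1)$ with probability $0.99$. If $J=0$, then \eqref{eq-red} holds without the term $\MC$, and we are done. Otherwise, it remains to estimate $\MC$ to within $O(\eps\Delta)$.

\medskip\noindent\emph{Reducing the size and the degrees.} By Lemma~\ref{lem-sample}, with probability $0.99$ we may pass to a sample of $N=\lceil1/\eps^2\Delta\rceil$ vertices. We read all their fields. With probability $0.99$, the average degree in the sample is $O(\Delta)$. Using $O(\Delta^{-1}\log N)$ probes per row, with probability $0.99$ we estimate every degree $d_j$ in the sample to within $(d_j+\Delta)/2$. This gives integers $k_j\ge1$ with $d_j/\Delta\le k_j\le3d_j/\Delta+3$. Their average $\bar k$ is $O(1)$.

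Replace each vertex $j$ by $k_j$ copies, with weights $W_{ij}/(k_ik_j)$ and $a_j/(\bar kk_j)$. The new instance has $O(N)$ vertices, all of degree at most $\Delta$. Its objective is $\bar k^{-2}$ times the multilinear extension of the old objective, evaluated at the fractions of copies chosen. So its minimum cut value is $\bar k^{-2}$ times the old one. Next, truncate $a$ to $[-\Delta,\Delta]$. This does not change the minimum cut value, since before and after truncation a vertex with $|a_j|>d_j/2$ lies in an optimal set exactly when $a_j>0$.

Now apply Proposition~\ref{prop-cut} with $\rho=\Delta$ and $\delta=\eps\Delta$, aborting if it would use more than $100$ times its expected number of probes. The total cost is $\eps^{-3}\Delta^{-2}\polylog(1/\eps\Delta)$, and the failure probabilities sum to less than $1/3$.

Only the splitting of vertices made the positions of probes depend on answers. For the non-adaptive algorithm, omit that step, truncate $a$ to $[-1,1]$, and apply Proposition~\ref{prop-cut} with $\rho=1$ and $\delta=\eps\Delta$.
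\end{proof}

\end{document}
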